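\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.75in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Design-uniform Error Bounds for Chunked Gradient-based Active Learning with Mat\'ern Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based active learning for sensitivity analysis uses the posterior variance of the squared norm of a Gaussian process gradient over many sites. Lambert, Helbert and Lauvernet approximate this variance by discarding the covariances between clusters of sites, and bound the error for the Mat\'ern-$5/2$ kernel. Their estimates grow with the number of sites, and we show that they hold for the prior but can fail after one observation. We prove bounds for the posterior, valid for every design, every noise level and every smoothness $\nu>1$. In dimension $d$, the posterior correlation of two gradients at scaled distance $r$ never exceeds $2/\cosh(\gamma r)$, where $\gamma=\sqrt{2\nu}\sin(\pi/(2\nu+d))$. The \emph{relative} error of the chunked variance decays at the same exponential rate in the cluster separation $\Delta$, with constants independent of the numbers of sites, clusters and observations. For $\nu=5/2$, this rate is optimal within a factor $1+2^{-d-4}/\pi<1.01$, and the worst correlation over designs of fixed size $n$ has exact order $\Delta^{2n+2}e^{-\sqrt5\Delta}$. A further bound covers clusters that touch.
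\end{abstract}

\section{Introduction}
When a simulator is expensive, its global sensitivity analysis is usually carried out on a Gaussian process (GP) surrogate. Derivative-based global sensitivity measures (DGSM) \cite{DGSM} fit this setting well, because the posterior gradient is Gaussian with explicit moments \cite{Lozzo}. The same moments can guide the choice of the next simulation, as proposed for active subspaces in \cite{Wycoff} and for DGSM in \cite{Belakaria}. Lambert, Helbert and Lauvernet \cite{LHL} base this choice on the posterior variance $V$ of the sum of the squared gradient norms at $N$ sites. To avoid storing a covariance matrix of order $Nd$, they group the sites into clusters and keep only the diagonal blocks. Their Proposition~4.1 bounds the error of this \emph{chunked} variance in terms of the separation $\Delta$ between clusters.

Such a guarantee requires control of the posterior covariance far from the diagonal, on the irregular designs that active learning produces. A well-developed line of work treats space-filling designs. For Sobolev kernels of integer order, it gives exponential decay at the scale of the fill distance, both for Lagrange functions \cite{HNW,Bejancu} and for conditional covariances \cite{SSO}. However, it relies on the design filling the domain. For the Gaussian kernel, the estimates of \cite{Cai} allow any design but involve the norm of the kriging weights. The recent analysis in \cite{Kassi} concerns a different approximation, in which the prior matrix is truncated under a random design with positive noise. Finally, the proof in \cite{LHL} substitutes the prior covariance for the posterior one. Conditioning can strengthen long-range dependence, and the resulting inequalities can fail. To our knowledge, the decay that holds uniformly over all designs has not been identified.

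We first prove an explicit hyperbolic-secant bound on the posterior correlations of a Mat\'ern process, with no assumption on the design. We then deduce our main result, Proposition~\ref{prop:main}. It establishes inequalities of the type stated in \cite{LHL} for the posterior, upgrades them to a relative bound that does not depend on $N$, and treats clusters without separation. Two families of designs show that the exponents leave almost no room for improvement. Section~\ref{sec:background} fixes the notation and Section~\ref{sec:existing} examines the existing bound. The new results are stated in Section~\ref{sec:new} and specialized to the Mat\'ern-$5/2$ kernel in Section~\ref{sec:application}. The proofs are in the appendices.

\section{Background on Mat\'ern Gaussian processes}\label{sec:background}
\subsection{Prior and observations}
Let $\eta$ be a GP on $\R^d$ with known mean $m\in\mathcal C^1$ and Mat\'ern covariance of smoothness $\nu>1$,
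\[
k(x,x')=\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa r)^\nu K_\nu(\kappa r),\qquad
r=r(x,x')=\Bigl(\sum_{i=1}^d\frac{(x_i-x_i')^2}{\theta_i^2}\Bigr)^{1/2},\qquad \kappa=\sqrt{2\nu}.
\]
The hyperparameters are arbitrary and held fixed. We set
\[
s=\nu+\frac d2,\qquad p=\nu-\frac12,\qquad \gamma=\kappa\sin\frac{\pi}{2s},\qquad
A=\frac{\nu\sigma^2}{\nu-1},\qquad L^2=\sum_{i=1}^d\theta_i^{-4},
\]
and $\theta_{\min}=\min_i\theta_i$. A dataset $\D$ consists of $n\ge0$ design points $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ and observations $y_1,\dots,y_n$. Each $y_i$ is $\eta(\mathbf x_i)$ plus independent centered Gaussian noise of variance $\tau_i^2\ge0$. We assume that
\[
\mathbf K=[k(\mathbf x_i,\mathbf x_j)]_{i,j}+\diag(\tau_1^2,\dots,\tau_n^2)
\]
is invertible, which only excludes repeating a noise-free observation.

Throughout, $c$ denotes a positive constant depending only on $(d,\nu)$, and $c_n$ one depending only on $(n,d,\nu)$. Their values may change between formulas.

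\subsection{Posterior covariance of the gradient}
Write $H(x,x')=\nabla_x\nabla_{x'}k(x,x')$ for the prior covariance of $\nabla\eta(x)$ and $\nabla\eta(x')$. Their posterior covariance is the $d\times d$ matrix
\begin{equation}\label{eq:post}
\Sigma(x,x')=H(x,x')-\nabla_xk(x,\mathbf X)\,\mathbf K^{-1}\,\nabla_{x'}k(\mathbf X,x').
\end{equation}
Since $0\preceq\Sigma(x,x)\preceq H(x,x)=A\diag(\theta_i^{-2})$, we have
\begin{equation}\label{eq:diag}
\|\Sigma(x,x)\|_F\le AL,\qquad \|\Sigma(x,x)\|_2\le A\theta_{\min}^{-2}.
\end{equation}
The \emph{canonical correlation} $\varrho(x,x')$ is the smallest $\varrho\ge0$ such that
\[
|v^\top\Sigma(x,x')v'|\le\varrho\,\bigl(v^\top\Sigma(x,x)v\bigr)^{1/2}\bigl(v'^\top\Sigma(x',x')v'\bigr)^{1/2}
\qquad\text{for all }v,v'\in\R^d.
\]

\section{Chunked evaluation and the existing bound}\label{sec:existing}
\subsection{The chunked variance}
Let $Z\in\R^{Nd}$ stack the gradients of $\eta$ at $N$ sites, and write $Z\mid\D\sim\mathcal N(\mu,\Sigma)$. Split the sites into $C$ clusters of sizes $n_1,\dots,n_C$. We write $x\not\sim x'$ when two sites lie in different clusters, and put $\Delta=\min_{x\not\sim x'}r(x,x')$ when $C\ge2$. Let $\widetilde\Sigma$ be $\Sigma$ with its cross-cluster blocks replaced by zero, and let $E=\Sigma-\widetilde\Sigma$. The exact and chunked variances are
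\[
V=\Var(Z^\top Z\mid\D)=2\|\Sigma\|_F^2+4\mu^\top\Sigma\mu,\qquad
\widetilde V=2\|\widetilde\Sigma\|_F^2+4\mu^\top\widetilde\Sigma\mu.
\]
The nonzero entries of $E$ and $\widetilde\Sigma$ occupy different positions. Hence, as observed in \cite{LHL},
\begin{equation}\label{eq:identity}
V-\widetilde V=2\|E\|_F^2+4\mu^\top E\mu,
\qquad
|V-\widetilde V|\le2\|E\|_F^2+4\|\mu\|_2^2\|E\|_2.
\end{equation}

\subsection{The existing bound and its limitations}
For $\nu=5/2$, Proposition~4.1 of \cite{LHL} completes \eqref{eq:identity} with the estimates
\begin{equation}\label{eq:LHL}
\|E\|_F^2\le\Bigl(N^2-\sum_in_i^2\Bigr)h(\Delta),\qquad \|E\|_2\le B\sqrt{h(\Delta)},
\end{equation}
where
\[
h(r)=2A^2e^{-2\sqrt5r}\Bigl(\frac{25r^4}{\theta_{\min}^4}+(1+\sqrt5r)^2L^2\Bigr),\qquad
B=\frac{N+(C-2)\max_in_i}{2}\ge N\Bigl(1-\frac1C\Bigr).
\]
These estimates have three limitations. First, their proof omits the second term of \eqref{eq:post}. It is valid for $n=0$, but \eqref{eq:LHL} can fail for $n=1$. Take $d=1$, $\sigma=\theta_1=1$, one noise-free observation at $0$, and two singleton clusters at $\pm\Delta/2$. With $u=\sqrt5\Delta$, formula \eqref{eq:post} gives
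\[
\Sigma\Bigl(-\frac\Delta2,\frac\Delta2\Bigr)=Ae^{-u}\Bigl(1+u-u^2+\frac{u^2(2+u)^2}{48}\Bigr),
\qquad h(\Delta)=2A^2e^{-2u}\bigl(u^4+(1+u)^2\bigr).
\]
Both inequalities in \eqref{eq:LHL} reduce to $\Sigma(-\Delta/2,\Delta/2)^2\le h(\Delta)$. At $u=10$ this reads $44521\le20242$, and the ratio of the two sides is unbounded as $u\to\infty$. Shrinking the length scale places the example in any given interval.

Second, the bounds are absolute and grow with $N$. They do not decrease when the data make $V$ small. Third, neighboring clusters nearly touch when the sites are dense, so that $h(\Delta)\approx h(0)$ however large the clusters are. The next section deals with all three points.

\section{Design-uniform error bounds}\label{sec:new}
\subsection{Decay of posterior correlations}
\begin{proposition}\label{prop:decay}
For every dataset of size $n$, every $\Delta\ge0$ and all $x,x'$ with $r(x,x')\ge\Delta$,
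\begin{equation}\label{eq:sech}
\bigl|\Cov(\eta(x),\eta(x')\mid\D)\bigr|\le\frac{\sqrt{\Var(\eta(x)\mid\D)\Var(\eta(x')\mid\D)}}{\cosh(\gamma\Delta)}
\end{equation}
and
\begin{equation}\label{eq:omega}
\varrho(x,x')\le\omega_n(\Delta):=\min\Bigl\{1,\ \frac{2}{\cosh(\gamma\Delta)},\ c_n(1+\Delta)^{(n+1)p}e^{-\kappa\Delta}\Bigr\}.
\end{equation}
\end{proposition}

Appendix~\ref{app:decay} contains the proof. It starts from two classical ideas. One is conjugation by exponential weights, due to Combes and Thomas \cite{CT} and used for higher-order operators in \cite{BD}. The other is that Schur complements inherit positivity of the symmetric part \cite{Mathias}. The rate $\gamma$ is the threshold up to which the exponentially tilted Mat\'ern kernel has this positivity. To reach the gradient, we modify the weight so that it is stationary at both sites. The last term of \eqref{eq:omega} comes from a separate determinant estimate.

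\subsection{Error of the chunked variance}
For a site $x$, let $V_x=\Var(\|\nabla\eta(x)\|_2^2\mid\D)$, which is the local criterion \texttt{GradMaxVar} of \cite{LHL}.

\begin{proposition}[Main result]\label{prop:main}
The following statements hold for every $\nu>1$, every $d\ge1$, every dataset of size $n$ and every finite set of sites.
\begin{enumerate}
\item[(i)] \emph{Absolute bounds.} For every clustering, balanced or not,
\begin{equation}\label{eq:abs}
\|E\|_F^2\le\Bigl(N^2-\sum_in_i^2\Bigr)A^2L^2\omega_n(\Delta)^2,\qquad
\|E\|_2\le N\Bigl(1-\frac1C\Bigr)\frac{A}{\theta_{\min}^2}\,\omega_n(\Delta).
\end{equation}
Moreover, with a sum over ordered pairs of sites,
\begin{equation}\label{eq:certificate}
|V-\widetilde V|\le\sum_{x\not\sim x'}\omega_n\bigl(r(x,x')\bigr)\sqrt{V_xV_{x'}}.
\end{equation}
\item[(ii)] \emph{Relative bound.} There are constants $c$ and $c_n$ such that, for every clustering with
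\[
\varepsilon:=(1+\Delta)^{d-1}\min\bigl\{c\,e^{-\gamma\Delta},\ c_n(1+\Delta)^{(n+1)p}e^{-\kappa\Delta}\bigr\}\le1,
\]
we have
\begin{equation}\label{eq:rel}
(1-\varepsilon)\Sigma\preceq\widetilde\Sigma\preceq(1+\varepsilon)\Sigma
\qquad\text{and}\qquad |V-\widetilde V|\le\varepsilon V.
\end{equation}
\item[(iii)] \emph{Clusters without separation.} Let $R>0$ and let $U$ be uniform on $[0,R]^d$. Cluster the sites according to the boxes
$\prod_{i=1}^d\bigl[\theta_i(U_i+Rj_i),\,\theta_i(U_i+Rj_i+R)\bigr)$, $j\in\Z^d$. Then
\begin{equation}\label{eq:touch}
\Ex_U\|E\|_F^2\le\frac cR\|\Sigma\|_F^2,\qquad
\Ex_U|V-\widetilde V|\le\frac cR\bigl(\|\Sigma\|_F^2+\|\mu\|_2^2\|\Sigma\|_2\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

This is proved in Appendix~\ref{app:main}. No constant depends on $N$, on the number or shapes of the clusters, on the positions of the design points, on the noise levels or on the observed values. Part (ii) ends with Bradley's random-splitting argument \cite{Bradley}; correlation bounds that ignore the sizes of the two sets are studied for other models in \cite{Peyre}. The shifted grid in (iii) is a standard device from approximation algorithms \cite{HM}.

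\subsection{Optimality of the exponents}
Let $\Sigma_{11}(x,x')$ denote the posterior covariance of $\partial_1\eta(x)$ and $\partial_1\eta(x')$.

\begin{proposition}\label{prop:lower}
Consider noise-free observations.
\begin{enumerate}
\item[(i)] Suppose that $s\ge3$, which holds in every dimension when $\nu\ge5/2$, and let $\gamma_+=(1+\frac2\pi4^{-s})\gamma$. Then
\[
\sup\ e^{\gamma_+r(x,x')}\,|\Sigma_{11}(x,x')|=\infty,
\]
where the supremum is over all finite designs and all pairs $x,x'$.
\item[(ii)] Fix $\nu>1$ and $n\ge0$. Let $x,x'$ lie on the first axis with $r(x,x')=\Delta$, and let the design divide the segment $[x,x']$ into $n+1$ equal parts. As $\Delta\to\infty$,
\[
|\Sigma_{11}(x,x')|\sim c_n\,\sigma^2\theta_1^{-2}\,\Delta^{(n+1)p}e^{-\kappa\Delta}.
\]
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:lower}. These lower bounds carry over to the quantities bounded above. By \eqref{eq:diag}, $\varrho(x,x')\ge\theta_{\min}^2|\Sigma_{11}(x,x')|/A$. For the two singleton clusters $\{x\}$ and $\{x'\}$, we have $\|E\|_F\ge\|E\|_2\ge|\Sigma_{11}(x,x')|$. Finally, take the prior mean $m(x)=tx_1$ and the data $y_i=m(\mathbf x_i)$. Then $\mu=t(e_1,e_1)$, and \eqref{eq:identity} gives
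\[
\liminf_{t\to\infty}\frac{|V-\widetilde V|}{V}\ge\frac{\theta_1^2}{2A}|\Sigma_{11}(x,x')|.
\]
So for $s\ge3$, the rate $\gamma$ cannot be replaced by $\gamma_+$ in a bound of the form $ce^{-\gamma\Delta}$ on any of these quantities. Polynomial prefactors cannot rescue any rate above $\gamma_+$. For fixed $n$, the last term of \eqref{eq:omega} has exactly the right order in $\Delta$.

\section{Application to the Mat\'ern-$5/2$ kernel}\label{sec:application}
\subsection{Comparison with the existing bound}
For $\nu=5/2$ we have $\kappa=\sqrt5$, $p=2$ and
\[
\gamma=\sqrt5\sin\frac{\pi}{d+5},\qquad \frac{\gamma_+}{\gamma}=1+\frac{2^{-d-4}}{\pi}<1.01.
\]
Table~\ref{tab:rates} lists some values. Over designs of size $n$, the worst canonical correlation at distance $\Delta$ has exact order $\Delta^{2n+2}e^{-\sqrt5\Delta}$ as $\Delta\to\infty$. For $n=0$, this is the order of $\sqrt{h(\Delta)}$. Thus \eqref{eq:abs} recovers the order of \eqref{eq:LHL} in the case where the latter was proved, and each observation costs a factor $\Delta^2$ in the worst case. When $n$ is unrestricted, these factors accumulate and lower the exponential rate to a value in $[\gamma,\gamma_+]$.

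\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$d$ & 1 & 2 & 3 & 6 & 15\\
\midrule
$\gamma$ & 1.118 & 0.970 & 0.856 & 0.630 & 0.350\\
$\gamma_+/\gamma-1$ & $9.9\cdot10^{-3}$ & $5.0\cdot10^{-3}$ & $2.5\cdot10^{-3}$ & $3.1\cdot10^{-4}$ & $6.1\cdot10^{-7}$\\
\bottomrule
\end{tabular}
\caption{The design-uniform rate for $\nu=5/2$ and an upper bound on its possible relative improvement (rounded values). The prior decays at rate $\sqrt5\approx2.236$.}\label{tab:rates}
\end{table}

\subsection{Consequences for the acquisition function}
Let $V^+$ and $\widetilde V^+$ be the exact and chunked variances after a further observation $y$ at a candidate point $x$. The global criterion of \cite{LHL} and its chunked version are
\[
\alpha(x)=V-\Ex_yV^+,\qquad \widetilde\alpha(x)=\widetilde V-\Ex_y\widetilde V^+,
\]
where $y$ follows its predictive distribution. Suppose that $\varepsilon_*=c(1+\Delta)^{d-1}e^{-\gamma\Delta}\le1$, with $c$ as in Proposition~\ref{prop:main}(ii). Then \eqref{eq:rel} holds with $\varepsilon_*$ for every augmented dataset, even if $x$ is very close to a design point. The law of total variance gives $\Ex_yV^+\le V$, and therefore
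\[
\sup_x|\alpha(x)-\widetilde\alpha(x)|\le2\varepsilon_*V.
\]
In particular, every maximizer $\widetilde x$ of $\widetilde\alpha$ satisfies $\alpha(\widetilde x)\ge\sup\alpha-4\varepsilon_*V$.

\paragraph{Choosing the chunks.}
Replacing $\omega_n(r)$ by $\min\{1,2/\cosh(\gamma r)\}$ makes \eqref{eq:certificate} fully explicit. Its right-hand side then needs only the $N$ local variances and the distances between sites. A clustering can thus be checked against a tolerance without computing $V$ or any cross-covariance.

\section{Conclusion}
Conditioning can slow the decay of Mat\'ern correlations, but no design brings the rate below $\sqrt{2\nu}\sin(\pi/(2\nu+d))$. This yields a relative error bound for the chunked variance that holds at every step of active learning and does not deteriorate with the number of sites. Some questions remain. We do not determine the best rate inside the window $[\gamma,\gamma_+]$. The constants in parts (ii) and (iii) of Proposition~\ref{prop:main} are not computed, and the factor $(1+\Delta)^{d-1}$ may not be optimal for $d\ge2$. Being worst-case results, those two parts are informative when $\Delta$ or $R$ is large. For dense space-filling designs, screening estimates such as those of \cite{SSO} can give faster decay.

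\appendix
\section{Weights and conditioning}\label{app:weights}
Correlations are unchanged if we center $\eta$, divide it by $\sigma$ and use the coordinates $z_i=\kappa x_i/\theta_i$. We do so in the appendices and keep the notation $\mathbf x_i$ for the rescaled design points. The Euclidean distance is now $\kappa r$, the rate $\gamma$ becomes $\gamma_0=\sin(\pi/(2s))<1$, and the covariance has the spectral representation \cite{Stein}
\[
k(z,z')=\int_{\R^d}e^{i\xi\cdot(z-z')}S(\xi)\,d\xi,\qquad S(\xi)=S(0)(1+\xi\cdot\xi)^{-s}.
\]

Let $\mathcal F$ be the real vector space of finite sums $\ell(f)=\sum_j\bigl(b_jf(z_j)+v_j\cdot\nabla f(z_j)\bigr)$ with distinct points $z_j$. The support of $\ell$ is the set of $z_j$ with $(b_j,v_j)\ne0$. For a smooth function $w$, define $w\ell\in\mathcal F$ by $(w\ell)(f)=\ell(wf)$. We write $\delta_z$ for evaluation at $z$, and $\widehat\ell(\zeta)=\ell(z\mapsto e^{i\zeta\cdot z})$, which is an entire function of $\zeta$. The prior and posterior covariances of $\ell(\eta)$ and $\ell'(\eta)$ are denoted by
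\[
\ip{\ell}{\ell'}=\int\widehat\ell(\xi)\widehat{\ell'}(-\xi)S(\xi)\,d\xi
\qquad\text{and}\qquad \ip{\ell}{\ell'}_\D,
\]
with associated seminorms $\|\cdot\|$ and $\|\cdot\|_\D$. The integral converges because $2s-2>d$.

\subsection{Two properties inherited by the posterior}
Call a smooth function $w>0$ \emph{admissible} if $\ip{w\ell}{\ell}\ge0$ for all $\ell\in\mathcal F$.

\begin{lemma}\label{lem:inherit}
For every dataset, the following hold.
\begin{enumerate}
\item[(a)] If $w$ is admissible, then $\ip{w\ell}{\ell}_\D\ge0$ for all $\ell\in\mathcal F$.
\item[(b)] If $\varphi$ is smooth and $\|\varphi\ell\|\le M\|\ell\|$ on $\mathcal F$, then $\|\varphi\ell\|_\D\le M\|\ell\|_\D$ on $\mathcal F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The posterior variance is the error of the best linear predictor:
\begin{equation}\label{eq:min}
\|\ell\|_\D^2=\min_{\lambda\in\R^n}\Bigl\{\Bigl\|\ell-\sum_i\lambda_i\delta_{\mathbf x_i}\Bigr\|^2+\sum_i\tau_i^2\lambda_i^2\Bigr\}.
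\end{equation}
Let $\lambda=\mathbf K^{-1}(\ip{\delta_{\mathbf x_i}}{\ell})_i$ be the minimizer and put $\ell^\circ=\ell-\sum_i\lambda_i\delta_{\mathbf x_i}$. Then $\ip{\delta_{\mathbf x_i}}{\ell^\circ}=\tau_i^2\lambda_i$, and $\ip{g}{\ell}_\D=\ip{g}{\ell^\circ}$ for all $g\in\mathcal F$. Hence
\[
\ip{w\ell}{\ell}_\D=\ip{w\ell}{\ell^\circ}=\ip{w\ell^\circ}{\ell^\circ}+\sum_iw(\mathbf x_i)\tau_i^2\lambda_i^2\ge0,
\]
which proves (a). For (b), taking $\ell=\delta_z$ shows that $|\varphi|\le M$. Using the coefficients $\varphi(\mathbf x_i)\lambda_i$ in \eqref{eq:min} for $\varphi\ell$, we get
\[
\|\varphi\ell\|_\D^2\le\|\varphi\ell^\circ\|^2+\sum_i\tau_i^2\varphi(\mathbf x_i)^2\lambda_i^2\le M^2\|\ell\|_\D^2.\qedhere
\]
\end{proof}

\subsection{Admissible weights}
For $a\in\R^d$, put $w_a(z)=e^{a\cdot z}$.

\begin{lemma}\label{lem:admissible}
For $|a|<1$ and $g,g'\in\mathcal F$,
\begin{equation}\label{eq:tilt}
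\ip{w_ag}{w_{-a}g'}=\int\widehat g(\xi)\,\overline{\widehat{g'}(\xi)}\,S(\xi+ia)\,d\xi.
\end{equation}
The weight $w_{2a}$ is admissible when $|a|\le\gamma_0$. Sums, positive multiples and reciprocals of admissible weights are admissible.
\end{lemma}
\begin{proof}
For $\zeta=\xi+ia$,
\begin{equation}\label{eq:symbol}
1+\zeta\cdot\zeta=1-|a|^2+|\xi|^2+2i\,a\cdot\xi.
\end{equation}
The real part is positive when $|a|<1$, so $S$ extends holomorphically to this tube through the principal branch. The left side of \eqref{eq:tilt} equals $\int\widehat g(\xi-ia)\widehat{g'}(-\xi+ia)S(\xi)\,d\xi$. On the planes $\R^d+iua$, $0\le u\le1$, the integrand is $O((1+|\xi|)^{2-2s})$ uniformly in $u$. Cauchy's theorem in the direction of $a$ moves the integral to $\R^d+ia$ and proves \eqref{eq:tilt}.

Since $1-|a|^2+|\xi|^2\ge2|\xi|\sqrt{1-|a|^2}$, the argument of \eqref{eq:symbol} is at most
$\arctan\bigl(|a|/\sqrt{1-|a|^2}\bigr)=\arcsin|a|$
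in absolute value. If $|a|\le\gamma_0$, then $s\arcsin|a|\le\pi/2$, so $\re S(\xi+ia)\ge0$. Taking $g=g'=w_a\ell$ and real parts in \eqref{eq:tilt} gives $\ip{w_{2a}\ell}{\ell}\ge0$.

Sums and positive multiples are immediate. For reciprocals, $\ip{w^{-1}\ell}{\ell}=\ip{wg}{g}$ with $g=w^{-1}\ell$.
\end{proof}

\subsection{Localization}
Let $B_z$ be the closed ball of center $z$ and radius $\sqrt d$. Fix a smooth function $\chi$ supported in $B_0$ whose translates $\chi_j=\chi(\cdot-j)$, $j\in\Z^d$, sum to $1$.

\begin{lemma}\label{lem:local}
There is $M\ge1$, depending only on $(d,\nu)$, such that for every dataset:
\begin{enumerate}
\item[(a)] $\|e^{-a\cdot z}w_a\ell\|_\D\le M\|\ell\|_\D$ whenever $|a|\le2$ and $\ell$ is supported in $B_z$;
\item[(b)] $\sum_j\|\chi_j\ell\|_\D^2\le M^2\|\ell\|_\D^2$ for all $\ell\in\mathcal F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The norm $\|\cdot\|$ is a constant multiple of the norm of $H^{-s}(\R^d)$. By the Leibniz rule, multiplication by $\varphi$ has norm at most $c\|\varphi\|_{\mathcal C^{\lceil s\rceil}}$ on $L^2$ and on $H^{\lceil s\rceil}$. The same holds on $H^s$ by interpolation and on $H^{-s}$ by duality. Lemma~\ref{lem:inherit}(b) gives
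\[
\|\varphi\ell\|_\D\le c\|\varphi\|_{\mathcal C^{\lceil s\rceil}}\|\ell\|_\D.
\]
For (a), take $\varphi=(\psi w_a)(\cdot-z)$, where $\psi$ is a fixed smooth cutoff equal to $1$ near $B_0$. For (b), take $\varphi=\sum_j\pm\chi_j$, whose $\mathcal C^{\lceil s\rceil}$ norm is bounded independently of the signs. The average of $\|\varphi\ell\|_\D^2$ over independent uniform signs is $\sum_j\|\chi_j\ell\|_\D^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:decay}}\label{app:decay}
Fix $z,z'$ and a unit vector $\mathbf e$ with $z-z'=|z-z'|\mathbf e$. By Lemma~\ref{lem:admissible}, the weight
\begin{equation}\label{eq:w}
w(y)=\exp\Bigl(2\gamma_0\,\mathbf e\cdot\Bigl(y-\frac{z+z'}2\Bigr)\Bigr)
\end{equation}
is admissible. It satisfies $w(z)=W$ and $w(z')=1/W$, where $W=e^{\gamma_0|z-z'|}$.

\subsection{The hyperbolic-secant bounds}
Suppose that an admissible weight $\bar w$ satisfies $\bar w\ell=b\ell$ and $\bar w\ell'=b^{-1}\ell'$ for some number $b>0$. Lemma~\ref{lem:inherit}(a), applied to $\ell+u\ell'$, gives
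\[
b\|\ell\|_\D^2+u(b+b^{-1})\ip{\ell}{\ell'}_\D+u^2b^{-1}\|\ell'\|_\D^2\ge0\qquad(u\in\R).
\]
The discriminant is nonpositive, so
\begin{equation}\label{eq:disc}
|\ip{\ell}{\ell'}_\D|\le\frac{2}{b+b^{-1}}\|\ell\|_\D\|\ell'\|_\D.
\end{equation}
The choice $\ell=\delta_z$, $\ell'=\delta_{z'}$, $\bar w=w$ and $b=W$ proves \eqref{eq:sech}.

For derivatives, we need a weight whose gradient vanishes at $z$ and $z'$. Let $q\in(0,1/3]$ solve $q(W^2+W^{-2})=1-3q^2$, and define
\[
\Phi(u)=\frac qu+\frac{1-q^2}{u^{-1}+qu}=\frac{u^2+q}{u(1+qu^2)},\qquad u>0.
\]
The first expression and Lemma~\ref{lem:admissible} show that $\bar w=\Phi(w)$ is admissible. The second gives $\Phi(1/u)=1/\Phi(u)$ and
\[
\frac{u\Phi'(u)}{\Phi(u)}=\frac{2(1-q^2)}{1+q^2+q(u^2+u^{-2})}-1.
\]
At $u=W^{\pm1}$ the denominator equals $2(1-q^2)$, so $\nabla\bar w(z)=\nabla\bar w(z')=0$. Hence \eqref{eq:disc} applies, with $b=\Phi(W)$, to every $\ell$ supported at $z$ and every $\ell'$ supported at $z'$. Finally,
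\[
b+b^{-1}=(W+W^{-1})\Bigl(q+\frac{(1-q^2)(1+q)}{1+q^2+q(W^2+W^{-2})}\Bigr)=(1+3q)\cosh(\gamma_0|z-z'|).
\]
This proves $\varrho(x,x')\le2/\cosh(\gamma\Delta)$. The bound $\varrho\le1$ is the Cauchy--Schwarz inequality.

\subsection{Functionals supported in two balls}
The next lemma, with $t=\kappa\Delta$, contains the last bound in \eqref{eq:omega} and so completes the proof. Its full strength is used in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:balls}
Let $\ell$ and $\ell'$ be supported in $B_z$ and $B_{z'}$, with $|z-z'|\ge t\ge0$. For every dataset of size $n$,
\[
|\ip{\ell}{\ell'}_\D|\le\Omega_n(t)\|\ell\|_\D\|\ell'\|_\D,\qquad
\Omega_n(t)=\min\bigl\{c\,e^{-\gamma_0t},\ c_n(1+t)^{(n+1)p}e^{-t}\bigr\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the uniform rate.} Take $w$ from \eqref{eq:w} and put $g=Ww^{-1}\ell$. Lemma~\ref{lem:local}(a) gives $\|g\|_\D\le M\|\ell\|_\D$ and $\|w\ell'\|_\D\le MW^{-1}\|\ell'\|_\D$. Applying Lemma~\ref{lem:inherit}(a) to $g+u\ell'$ gives
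\[
W\ip{\ell}{g}_\D+u\bigl(W\ip{\ell}{\ell'}_\D+\ip{w\ell'}{g}_\D\bigr)+u^2\ip{w\ell'}{\ell'}_\D\ge0\qquad(u\in\R).
\]
By the discriminant, the coefficient of $u$ is at most $2M\|\ell\|_\D\|\ell'\|_\D$ in absolute value. Hence
\[
|\ip{\ell}{\ell'}_\D|\le(2MW^{-1}+M^2W^{-2})\|\ell\|_\D\|\ell'\|_\D\le c\,e^{-\gamma_0t}\|\ell\|_\D\|\ell'\|_\D.
\]

\emph{Step 2: a stronger tilt.} Let $0<\delta\le1/2$ and $a=(1-\delta)\mathbf e$. We claim that every $g\in\mathcal F$ supported in a union of $n+1$ balls of radius $\sqrt d$ satisfies
\begin{equation}\label{eq:Lambda}
\int|\widehat g(\xi)|^2|S(\xi+ia)|\,d\xi\le\Lambda\|g\|^2,\qquad \Lambda=c(n+1)\delta^{-p}\ge1.
\end{equation}
For $|\xi|\ge1$, \eqref{eq:symbol} gives $|S(\xi+ia)|\le2^sS(\xi)$, so this region contributes at most $2^s\|g\|^2$.

For $|\xi|\le1$, let $\psi$ be the sum of those $\chi_j$ whose support meets one of the balls. There are at most $c(n+1)$ of them, and $\psi=1$ near the support of $g$. The function $y\mapsto\psi(y)e^{i\xi\cdot y}$ therefore has squared $H^{\lceil s\rceil}$ norm at most $c(n+1)$, and $g$ maps it to $\widehat g(\xi)$. By duality, $|\widehat g(\xi)|^2\le c(n+1)\|g\|^2$.

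Choose orthonormal coordinates $\xi=(\xi_1,\xi')$ with $\xi_1=\mathbf e\cdot\xi$. Since $1-|a|^2\ge\delta$ and $2|a|\ge1$, the modulus of \eqref{eq:symbol} is at least $(\delta+|\xi'|^2+|\xi_1|)/2$. Rescaling $\xi_1$ by $\delta$ and $\xi'$ by $\sqrt\delta$ gives
\[
\int|S(\xi+ia)|\,d\xi\le c\,\delta^{-s+(d+1)/2}\int(1+|\xi'|^2+|\xi_1|)^{-s}d\xi\le c\,\delta^{-p}.
\]
The last integral converges because $s-(d+1)/2=p>0$. This proves \eqref{eq:Lambda}.

\emph{Step 3: a determinant estimate.} On the orthogonal sum $\mathcal F\oplus\R^n$, with the prior inner product on $\mathcal F$, define the bilinear form
\[
\mathcal B\bigl((g,v),(g',v')\bigr)=\ip{w_ag}{w_{-a}g'}+v\cdot v'.
\]
Put $g_0=e^{a\cdot z}w_{-a}\ell$ and $g_0'=e^{-a\cdot z'}w_a\ell'$. With $(e_i)$ the canonical basis of $\R^n$, consider the families
\[
u_0=(g_0,0),\qquad u_0'=(g_0',0),\qquad u_i=u_i'=(\delta_{\mathbf x_i},\tau_ie_i)\quad(1\le i\le n).
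\]
The matrix $[\mathcal B(u_i,u_j')]_{0\le i,j\le n}$ equals
\[
\diag(e^{a\cdot z},e^{a\cdot\mathbf x_1},\dots,e^{a\cdot\mathbf x_n})
\begin{pmatrix}\ip{\ell}{\ell'}&(\ip{\ell}{\delta_{\mathbf x_j}})_j\\ (\ip{\delta_{\mathbf x_i}}{\ell'})_i&\mathbf K\end{pmatrix}
\diag(e^{-a\cdot z'},e^{-a\cdot\mathbf x_1},\dots,e^{-a\cdot\mathbf x_n}).
\]
By Schur's formula, its determinant is $e^{a\cdot(z-z')}\ip{\ell}{\ell'}_\D\det\mathbf K$. Likewise, the Gram determinants of the two families are $\|g_0\|_\D^2\det\mathbf K$ and $\|g_0'\|_\D^2\det\mathbf K$.

By \eqref{eq:tilt}, \eqref{eq:Lambda} and the Cauchy--Schwarz inequality, $\mathcal B$ has norm at most $\Lambda$ on $\operatorname{span}(u_i)\times\operatorname{span}(u_j')$. Passing to orthonormal bases shows that $|\det[\mathcal B(u_i,u_j')]|$ is at most $\Lambda^{n+1}$ times the square root of the product of the two Gram determinants. (Both sides vanish if a family is linearly dependent.) We cancel $\det\mathbf K$ and apply Lemma~\ref{lem:local}(a) to obtain
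\[
e^{(1-\delta)t}|\ip{\ell}{\ell'}_\D|\le\Lambda^{n+1}\|g_0\|_\D\|g_0'\|_\D\le M^2\Lambda^{n+1}\|\ell\|_\D\|\ell'\|_\D.
\]
The choice $\delta=1/(2+t)$, for which $\delta t\le1$, gives the second term of $\Omega_n(t)$.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
Here $\mu$, $\Sigma$ and $E$ keep their original meaning. The rescaled coordinates serve only to bound correlations between linear combinations of the entries of $Z$.

If two random vectors have covariances $P$ and $Q$ and canonical correlation at most $\omega$, their cross-covariance is $G=P^{1/2}YQ^{1/2}$ for some $Y$ with $\|Y\|_2\le\omega$. Any matrix of this form satisfies
\begin{equation}\label{eq:block}
\|G\|_2\le\omega\sqrt{\|P\|_2\|Q\|_2},\qquad
\|G\|_F^2=\Tr(Y^\top PYQ)\le\omega^2\|P\|_F\|Q\|_F.
\end{equation}

\subsection{Absolute bounds}
There are $N^2-\sum_in_i^2$ ordered pairs $x\not\sim x'$. Thus \eqref{eq:diag}, \eqref{eq:omega} and \eqref{eq:block} give the Frobenius bound. For $v=(v_x)_x\in\R^{Nd}$, let $b_i$ be the sum of $\|v_x\|_2$ over the sites of cluster $i$. The same estimates give
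\[
|v^\top Ev|\le\frac{A\,\omega_n(\Delta)}{\theta_{\min}^2}\sum_{i\ne j}b_ib_j.
\]
By the Cauchy--Schwarz inequality, used twice,
\[
\sum_{i\ne j}b_ib_j\le\Bigl(1-\frac1C\Bigr)\Bigl(\sum_ib_i\Bigr)^2\le N\Bigl(1-\frac1C\Bigr)\|v\|_2^2.
\]
As $E$ is symmetric, this completes \eqref{eq:abs}.

Next, put $\Sigma_x=\Sigma(x,x)$, so that $V_x=2\|\Sigma_x\|_F^2+4\mu_x^\top\Sigma_x\mu_x$. With $\omega=\omega_n(r(x,x'))\le1$, the contribution of a pair $x\not\sim x'$ to $V-\widetilde V$ in \eqref{eq:identity} has absolute value at most
\[
2\omega^2\|\Sigma_x\|_F\|\Sigma_{x'}\|_F+4\omega\sqrt{\mu_x^\top\Sigma_x\mu_x}\sqrt{\mu_{x'}^\top\Sigma_{x'}\mu_{x'}}\le\omega\sqrt{V_xV_{x'}}.
\]
Summing over the pairs proves \eqref{eq:certificate}.

\subsection{Relative bound}
Let $\ell,\ell'\in\mathcal F$ have supports at distance at least $t=\kappa\Delta$. If $\chi_j\ell$ and $\chi_{j'}\ell'$ are both nonzero, then $|j-j'|\ge t-2\sqrt d$. Lemma~\ref{lem:balls}, Young's convolution inequality on $\Z^d$ and Lemma~\ref{lem:local}(b) give
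\[
|\ip{\ell}{\ell'}_\D|\le\sum_{|j-j'|\ge t-2\sqrt d}\Omega_n(|j-j'|)\|\chi_j\ell\|_\D\|\chi_{j'}\ell'\|_\D\le\rho\,\|\ell\|_\D\|\ell'\|_\D,
\]
where $\rho=M^2\sum_{|j|\ge t-2\sqrt d}\Omega_n(|j|)$. A shell $u\le|j|<u+1$ contains at most $c(1+u)^{d-1}$ lattice points. Summing either term of $\Omega_n$ over the shells, we can choose the constants in the statement so that $\rho\le\varepsilon/4$. In particular $\rho\le1/4$.

Give each cluster an independent uniform sign, and let $J$ be the corresponding diagonal sign matrix of order $Nd$. Then $\Ex[J\Sigma J]=\widetilde\Sigma$. For $v\in\R^{Nd}$, split the functional $v^\top Z$ into its parts $\ell_+$ and $\ell_-$ on the positive and negative clusters. Their supports are at distance at least $t$, so
\begin{align*}
|v^\top(\Sigma-J\Sigma J)v|&=4|\ip{\ell_+}{\ell_-}_\D|\le2\rho\bigl(\|\ell_+\|_\D^2+\|\ell_-\|_\D^2\bigr),\\
v^\top\Sigma v&=\|\ell_++\ell_-\|_\D^2\ge(1-\rho)\bigl(\|\ell_+\|_\D^2+\|\ell_-\|_\D^2\bigr).
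\end{align*}
Averaging over the signs yields
\[
|v^\top Ev|\le\frac{2\rho}{1-\rho}\,v^\top\Sigma v\le\varepsilon\,v^\top\Sigma v,
\]
which is the matrix inequality in \eqref{eq:rel}. It implies that $E=\Sigma^{1/2}Y\Sigma^{1/2}$ with $\|Y\|_2\le\varepsilon$, so $\|E\|_F\le\varepsilon\|\Sigma\|_F$ by \eqref{eq:block}. By \eqref{eq:identity},
\[
|V-\widetilde V|\le2\varepsilon^2\|\Sigma\|_F^2+4\varepsilon\,\mu^\top\Sigma\mu\le\varepsilon V.
\]

\subsection{Clusters without separation}
In the rescaled coordinates, the boxes are cubes of side $\kappa R$. Group the sites also by the fixed unit cubes $Q_j=j+[0,1)^d\subset B_j$, and let $\Sigma^{jj'}$, $E^{jj'}$ and $\mu^j$ be the corresponding blocks. Lemma~\ref{lem:balls} and \eqref{eq:block} give
\[
\|\Sigma^{jj'}\|_F^2\le c\,e^{-2\gamma_0|j-j'|}\|\Sigma^{jj}\|_F\|\Sigma^{j'j'}\|_F,\qquad
\|\Sigma^{jj'}\|_2\le c\,e^{-\gamma_0|j-j'|}\|\Sigma\|_2.
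\]
For every clustering, $\|E^{jj'}\|_F\le\|\Sigma^{jj'}\|_F$. The formula $E=\Sigma-\Ex[J\Sigma J]$ also gives $\|E^{jj'}\|_2\le2\|\Sigma^{jj'}\|_2$. Moreover, $E^{jj'}=0$ if $Q_j\cup Q_{j'}$ lies in a single box. By a union bound over the coordinates, this fails with probability at most
\[
\sum_{i=1}^d\frac{|j_i-j_i'|+1}{\kappa R}\le\frac cR(1+|j-j'|).
\]
Since $\sum_j(1+|j|)e^{-\gamma_0|j|}<\infty$, Young's inequality yields
\[
\Ex_U\|E\|_F^2\le\frac cR\sum_j\|\Sigma^{jj}\|_F^2\le\frac cR\|\Sigma\|_F^2,\qquad
\Ex_U|\mu^\top E\mu|\le\frac cR\|\Sigma\|_2\sum_j\|\mu^j\|_2^2.
\]
Together with \eqref{eq:identity}, this proves \eqref{eq:touch}.\qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
The rescaling only divides $\Sigma_{11}$ by the constant $\sigma^2\kappa^2/\theta_1^2$, so we work in the rescaled coordinates.

\subsection{Designs on parallel hyperplanes}
We condition on equally spaced hyperplanes, for which kriging is described by aliasing sums, as it is on a lattice \cite{Stein}. The spacing is chosen so that the posterior spectral density has a pole at height barely above $\gamma_0$. When $d=1$, the variables $\xi'$ and $y$ below are absent.

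For $\vartheta\in[0,\pi/2)$, $\xi'\in\R^{d-1}$ and $q=0,1,2$, define
\[
F_q(\zeta,\xi')=\sum_{l\in\Z}(\zeta+2l\cos\vartheta)^q\,S(\zeta+2l\cos\vartheta,\xi'),\qquad|\im\zeta|<1.
\]
The series converge locally uniformly in $(\zeta,\xi',\vartheta)$. Thus $F_q$ is continuous in all variables, and it is holomorphic and $2\cos\vartheta$-periodic in $\zeta$.

\begin{lemma}\label{lem:zero}
Let $s\ge3$ and $\vartheta_1=(\pi/2+4^{-s})/s$. There is $\vartheta\in(0,\vartheta_1)$ such that $F_0(e^{i\vartheta},0)=0$ and $F_1(e^{i\vartheta},0)\ne0$.
\end{lemma}
\begin{proof}
Let $0\le\vartheta\le\vartheta_1$. Since $\vartheta_1<0.529$, we have $\cos\vartheta\ge0.86$. For odd $j$, put $\zeta_j=j\cos\vartheta+i\sin\vartheta$ and $S_j=S(\zeta_j,0)$. Then $F_q(e^{i\vartheta},0)=\sum_{j\text{ odd}}\zeta_j^qS_j$ and $S_{-j}=\overline{S_j}$. Also,
\[
1+\zeta_1^2=2e^{i\vartheta}\cos\vartheta,\qquad \re(1+\zeta_j^2)=(1+j^2)\cos^2\vartheta.
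\]
Therefore $S_1=|S_1|e^{-is\vartheta}$ and, for $j\ge3$,
\[
\frac{|S_j|}{|S_1|}\le\Bigl(\frac{2}{(1+j^2)\cos\vartheta}\Bigr)^s\le4.3^{-s}\Bigl(\frac{10}{1+j^2}\Bigr)^3.
\]
Over odd $j\ge5$, comparison with an integral gives $\sum j^{-6}<10^{-4}$ and $\sum j^{-5}<10^{-3}$. Summing over odd $j\ge3$ and using $s\ge3$, we obtain
\begin{equation}\label{eq:tails}
\sum_{j\ge3}\frac{|S_j|}{|S_1|}\le1.1\cdot4.3^{-s}<0.9\cdot4^{-s},\qquad
\sum_{j\ge3}j\frac{|S_j|}{|S_1|}\le4\cdot4.3^{-s}<0.06.
\end{equation}

The quantity $F_0(e^{i\vartheta},0)=2\sum_{j\ge1\text{ odd}}\re S_j$ is real and continuous in $\vartheta$, and it is positive at $\vartheta=0$. At $\vartheta=\vartheta_1$ we have $\re S_1=-|S_1|\sin(4^{-s})<-0.9\cdot4^{-s}|S_1|$, so it is negative by \eqref{eq:tails}. It therefore vanishes at some $\vartheta\in(0,\vartheta_1)$.

At this value, \eqref{eq:tails} gives $|\re S_1|\le|S_1|/64$, so $|\im S_1|\ge0.98|S_1|$. Since $F_0(e^{i\vartheta},0)=0$,
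\[
F_1(e^{i\vartheta},0)=2i\cos\vartheta\sum_{j\ge1\text{ odd}}j\im S_j,
\]
which is nonzero by the second bound in \eqref{eq:tails}.
\end{proof}

Fix $\vartheta$ as in the lemma. Put $T=\pi/\cos\vartheta$, $\mathcal P=T\Z\times\R^{d-1}$ and $\beta=\gamma_+/\kappa<1$. By concavity of the sine,
\[
\sin\vartheta<\sin\vartheta_1\le\frac{\vartheta_1}{\pi/(2s)}\sin\frac{\pi}{2s}=\beta.
\]
Suppose, contrary to (i), that there is $b<\infty$ with $|\Sigma_{11}(z,0)|\le b\,e^{-\beta|z|}$ for all $z$ and all finite noise-free designs. Take increasing finite designs whose union is dense in $\mathcal P$. The associated orthogonal projections converge strongly, and $\eta$ is mean-square continuous. Hence the same bound holds for
\[
\Psi(z)=\Cov\bigl(\partial_1\eta(z),\partial_1\eta(0)\bigm|\eta(z''),\ z''\in\mathcal P\bigr).
\]

We compute $\Psi$ in $L^2(S\,d\xi)$, where $\eta(z)$ corresponds to $e^{i\xi\cdot z}$ and $\partial_1\eta(z)$ to $i\xi_1e^{i\xi\cdot z}$. The functions $e^{i\xi\cdot z}$, $z\in\mathcal P$, are $2\pi/T$-periodic in $\xi_1$, and they span a dense subspace of the periodic functions. Indeed, a periodic $g$ orthogonal to all of them defines a finite measure $gF_0\,d\xi$ on $(\R/\frac{2\pi}T\Z)\times\R^{d-1}$ with zero Fourier transform, so $g=0$.

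The periodic function $F_1/F_0$ belongs to $L^2(S\,d\xi)$ because $F_1^2\le F_0F_2$ at real arguments, and $\xi_1-F_1/F_0$ is orthogonal to all periodic functions. For $z\in\mathcal P$, the prediction error of $\partial_1\eta(z)$ therefore corresponds to $ie^{i\xi\cdot z}(\xi_1-F_1/F_0)$. Summing over periods gives
\[
\Psi(z)=\int_{[0,2\pi/T]\times\R^{d-1}}e^{i\xi\cdot z}\,G(\xi)\,d\xi,\qquad G=F_2-\frac{F_1^2}{F_0},\qquad z\in\mathcal P.
\]
The function $G$ is continuous, and it is integrable on this domain because $0\le G\le F_2$.

Choose $\beta'\in(\sin\vartheta,\beta)$. For $j\in\Z$ and $y\in\R^{d-1}$, we have $|\Psi(jT,y)|\le b\,e^{-\beta'T|j|}e^{-(\beta-\beta')|y|}$. Fourier inversion in $y$, evaluated at $\xi'=0$, gives
\[
\int_0^{2\pi/T}e^{ijT\xi_1}G(\xi_1,0)\,d\xi_1=(2\pi)^{1-d}\int_{\R^{d-1}}\Psi(jT,y)\,dy=O(e^{-\beta'T|j|}).
\]
The Fourier series of $G(\cdot,0)$ thus extends it holomorphically to the strip $|\im\zeta|<\beta'$. At $\xi'=0$, the identity $F_0(F_2-G)=F_1^2$ holds on the real line, hence throughout this strip. The strip contains $\zeta=e^{i\vartheta}$, where the left side vanishes and the right side does not, by Lemma~\ref{lem:zero}. This contradiction proves (i).

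\subsection{Designs of fixed size}
Put $t=\kappa\Delta/(n+1)$ and $z_j=jte_1$ for $0\le j\le n+1$. Let $\ell_0$ and $\ell_{n+1}$ evaluate $\partial_1$ at $z_0$ and $z_{n+1}$, and let $\ell_j=\delta_{z_j}$ for $1\le j\le n$. As $u\to\infty$, the function $u^\nu K_\nu(u)$ and its first two derivatives are all asymptotic in absolute value to $\sqrt{\pi/2}\,u^pe^{-u}$. So, with $b_\nu=2^{1-\nu}\sqrt{\pi/2}/\Gamma(\nu)$ and as $t\to\infty$,
\[
|\ip{\ell_i}{\ell_j}|\sim b_\nu(|i-j|t)^pe^{-|i-j|t}\quad(i\ne j),\qquad \ip{\ell_i}{\ell_i}=1\quad(1\le i\le n).
\]
In particular $\det\mathbf K\to1$. By Schur's formula,
\[
|\Sigma_{11}(z_0,z_{n+1})|\det\mathbf K=\Bigl|\det\bigl[\ip{\ell_i}{\ell_j}\bigr]_{0\le i\le n,\ 1\le j\le n+1}\Bigr|.
\]
Expand the determinant over the bijections $\phi:\{0,\dots,n\}\to\{1,\dots,n+1\}$, all of which satisfy $\sum_i(\phi(i)-i)=n+1$. The shift $\phi(i)=i+1$ contributes a term whose absolute value is asymptotic to $(b_\nu t^pe^{-t})^{n+1}$. Every other bijection falls into one of two cases.
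\begin{itemize}
\item If $\phi(i)<i$ for some $i$, then $\sum_i|\phi(i)-i|\ge n+2$, and the term is $O(t^{(n+1)p}e^{-(n+2)t})$.
\item Otherwise the $n+1$ integers $\phi(i)-i$ are nonnegative, sum to $n+1$ and are not all equal to $1$. One of them is then zero, and the term is $O(t^{np}e^{-(n+1)t})$.
\end{itemize}
The shift therefore dominates, and $|\Sigma_{11}(z_0,z_{n+1})|\sim(b_\nu t^p)^{n+1}e^{-\kappa\Delta}$. This proves (ii).\qed

\end{document}
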